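# A sharp run-length limit for the conditional sampler of hierarchical shot-noise Cox process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical shot-noise Cox process (HSNCP) mixtures are fitted with a conditional Gibbs sampler that discards unoccupied jumps below a threshold $\varepsilon$. We determine how long this sampler can be run, for the univariate Gaussian model and any fixed data set in $g$ groups. For all infinite-activity Lévy densities with finite moments and every $\varepsilon>0$, the chain has no stationary distribution. In a fraction of iterations tending to one, it fits each group with a single component. For gamma mother and child processes, with mother mass $a_0$ and $L=\log(1/\varepsilon)\to\infty$, we find the exact order of the run length that separates consistent averages from collapsed ones. It is $L^{2a_0+2}$ for $g=1$, $L^{a_0+2}\log L$ for $g=2$, and $L^{a_0+2}$ for $g\ge3$. In the gamma case with $a_0<2$, even the untruncated sampler has almost sure Monte Carlo error exponent $a_0/(a_0+2)$ rather than $1/2$. A two-step modification restores geometric ergodicity in the gamma case.

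## 1 Introduction

Mixtures driven by normalized random measures have infinitely many components, of which a computer can store only finitely many. Conditional samplers therefore use slice variables (Griffin and Walker, 2011; Favaro and Teh, 2013) or truncate a series representation, most often that of Ferguson and Klass (1972). The error of one truncated draw is well understood (Arbel and Prünster, 2017; Campbell et al., 2019). Argiento et al. (2016) apply a threshold to every jump of the prior, which gives an exact sampler for a nearby model. These results do not describe a Markov chain that truncates only the unoccupied jumps, and does so afresh at each iteration.

Carminati, Beraha, Camerlenghi and Guglielmi (2025), henceforth CBCG, use such a chain to fit their HSNCP mixture, in which group-specific atoms scatter around the points of a shared mother process. They regard the truncation error as negligible once the threshold $\varepsilon$ is small. This holds for any fixed number of iterations. We show that it fails in the long run for every $\varepsilon>0$, and for gamma processes we locate the transition.

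Consider their illustrative example, which has two groups, gamma processes and mother mass $a_0=1$. Put $L=\log(1/\varepsilon)$. As $\varepsilon\to0$, averages over $t\to\infty$ iterations are consistent if $t\ll L^3\log L$. If $t\gg L^3\log L$, they report one component per group, whatever the data. Squaring the threshold thus multiplies the admissible run length only by about eight. Removing the truncation leaves a Monte Carlo error with almost sure exponent $1/3$.

It is known that small perturbations can destroy ergodicity (Roberts et al., 1998) and that Gibbs samplers for improper targets are not positive recurrent (Hobert and Casella, 1996). The logarithmic scale here comes from the mother process being unnormalized. For gamma processes this places a gamma prior on the concentration parameter, as Catalano and Del Sole (2025) show for the atom-sharing model. The auxiliary variables of the sampler then have very heavy tails. We analyze them with the Lyapunov method of Lamperti (1960); see also Menshikov et al. (2016). We know of no earlier convergence analysis of this sampler.

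Section 2 defines the chain and Section 3 states the main results. Section 4 gives a stable modification, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 The Gaussian HSNCP mixture and its sampler

### 2.1 Background on the model

The data are real numbers $Y_{\ell i}$, for $i=1,\dots,n_\ell$ and $\ell=1,\dots,g$. They are arbitrary and fixed, with $n_\ell\ge1$ and $N=\sum_\ell n_\ell>g$.

We use the model in Section 4.1 of CBCG. The mother process $\sum_j\delta_{(\gamma_j,\tau_j)}$ is Poisson with intensity $\rho_0(\gamma)\,d\gamma\,G_0(d\tau)$. Here $\tau=(\mu,\sigma^2)$ and $G_0=\mathcal N(\mu_0,\sigma_0^2)\times\mathrm{IG}(\alpha_0,\beta_0)$. Given the mother process, $\tilde\mu_1,\dots,\tilde\mu_g$ are independent completely random measures with intensity
$$\rho(s)\,ds\sum_j\gamma_jk(x,\tau_j)\,dx,\qquad k(x,\tau)=\mathcal N(x\mid\mu,\sigma^2).$$
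Observations in group $\ell$ have density $\int\mathcal N(\cdot\mid x,\sigma_f^2)\,\tilde\mu_\ell(dx)/\tilde\mu_\ell(\mathbb R)$, where $\sigma_f^2\sim\mathrm{IG}(\alpha_f,\beta_f)$. We take $\alpha_f>1$; CBCG use $3/2$.

Throughout, we assume
$$\int\rho=\int\rho_0=\infty,\qquad\int_0^\infty s^m\{\rho(s)+\rho_0(s)\}\,ds<\infty\quad(m=1,2,\dots).\tag{1}$$
This covers every prior in the experiments of CBCG, but not stable processes. The *gamma case* is
$$\rho(s)=as^{-1}e^{-s},\qquad\rho_0(\gamma)=a_0\gamma^{-1}e^{-\gamma},\qquad a,a_0>0.$$
Write $\psi(u)=\int(1-e^{-us})\rho(s)\,ds$ and $\kappa(u,m)=\int s^me^{-us}\rho(s)\,ds$.

### 2.2 The MCMC algorithm

A state $\xi$ consists of four objects:

- a partition of each group into *tables*, that is, occupied components;
- a partition $T$ of all the tables into *clusters*;
- the table locations $X^*$;
- the auxiliary variables $U\in(0,\infty)^g$.

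Let $X_{\ell i}$ be the location of the table of $Y_{\ell i}$. Put $Q=\sum_{\ell,i}(Y_{\ell i}-X_{\ell i})^2$ and $V=\sum_\ell\psi(U_\ell)$. Unoccupied atoms are called *free*. One sweep has five steps.

**(S1)** Draw $\sigma_f^2\sim\mathrm{IG}(\alpha_f+N/2,\beta_f+Q/2)$. Update $T$ by a table-by-table Gibbs scan of its law given $(X^*,U)$.

**(S2)** Draw the random measures, with independent draws unless stated otherwise.

- A table of size $m$ in group $\ell$ gets a jump with density proportional to $s^me^{-U_\ell s}\rho(s)$.
- A cluster of $\zeta$ tables gets a mother jump with density proportional to $\gamma^\zeta e^{-V\gamma}\rho_0(\gamma)$. Its parameter $\tau$ has law proportional to $\prod_hk(X_h^*,\tau)\,G_0(d\tau)$, the product being over its tables.
- Free mother atoms are Poisson with intensity $e^{-V\gamma}\rho_0(\gamma)\mathbf 1\{\gamma>\varepsilon\}\,d\gamma\,G_0(d\tau)$.
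- Given all these mother atoms, the free atoms of group $\ell$ are Poisson with intensity $e^{-U_\ell s}\rho(s)\mathbf 1\{s>\varepsilon\}\,ds\sum_j\gamma_jk(x,\tau_j)\,dx$.

**(S3)** Draw each $U_\ell$ from the gamma law with shape $n_\ell$ and rate equal to the sum of the jumps of group $\ell$.

**(S4)** Assign each observation $Y$ to an atom $(S,x)$ of its group, with probability proportional to $S\exp\{-(Y-x)^2/(2\sigma_f^2)\}$. Occupied atoms with the same mother atom form a cluster.

**(S5)** Draw the table locations from their Gaussian full conditionals, and forget the free atoms.

This is the algorithm in Section 4.2 of CBCG, with the cycle cut at a different point. We have fixed two details. We insert the update of $\sigma_f^2$, which their generic list omits. We also let a newly occupied atom keep its mother atom until the next update of $T$. With these conventions, $\varepsilon=0$ gives an exact Gibbs sampler for the posterior $\Pi$, by their Theorem 3.3.

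Denote the kernel by $P_\varepsilon$ and the chain by $(\Xi_t)$, and put $\bar h_t=t^{-1}\sum_{s<t}h(\Xi_s)$. Let $K_\ell$ be the number of tables in group $\ell$, and set
$$K=\sum_\ell K_\ell,\qquad J=\mathbf 1\{K>g\},\qquad\pi=\Pi(K>g)>0.$$
Thus $J=0$ means that every group is fitted by a single Gaussian.

## 3 Theoretical properties of the sampler

### 3.1 Loss of stationarity

**Theorem 3.1.** *Under (1), for every $\varepsilon>0$, the kernel $P_\varepsilon$ has no invariant probability measure. Moreover, $\bar J_t\to0$ almost surely from every initial state.*

In particular, every within-group entry of the estimated similarity matrix converges to one. The limiting bias of $\bar J_t$ is $-\pi$, however small $\varepsilon$ is.

The mechanism is as follows. Free jumps have scale $1/U_\ell$, so they are almost always discarded once $U_\ell\gg1/\varepsilon$. For a group with one table, (S2) and (S3) then form a Gibbs sampler whose target has total mass $\int\rho$. This mass is infinite by the very condition that allows the prior to be normalized.

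### 3.2 The admissible run length

In the gamma case, put $L=\log(1/\varepsilon)$ and
$$t_*(\varepsilon)=\begin{cases}L^{2a_0+2},&g=1,\\ L^{a_0+2}\log L,&g=2,\\ L^{a_0+2},&g\ge3.\end{cases}$$

**Theorem 3.2.** *Consider the gamma case, with fixed data, hyperparameters and initial state. Let $\varepsilon\to0$ and $t=t(\varepsilon)\to\infty$.*

*(i) If $t/t_*(\varepsilon)\to0$, then $\mathbb E|\bar h_t-\Pi h|\to0$ for every bounded measurable $h$.*

*(ii) If $t/t_*(\varepsilon)\to\infty$, then $\mathbb E\bar J_t\to0$, although $\Pi J=\pi>0$.*

For three or more groups, consistency is therefore impossible unless $\varepsilon$ is exponentially small in $t^{1/(a_0+2)}$. The exponent does not depend on the data or on the child mass $a$.

The following informal picture guides the proof. Put $x_\ell=\log(1+U_\ell)$ and $|x|=\sum_\ell x_\ell$. By Theorem 3.2 of CBCG, given the partitions, $x$ has density proportional to
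$$(1+a|x|)^{-a_0-K}\prod_\ell(1-e^{-x_\ell})^{n_\ell-1}.\tag{2}$$
Far from the origin, a weighted Euclidean norm of $x$ moves like a Bessel process of dimension $-a_0$, and it reaches level $L$ in about $L^{a_0+2}$ sweeps. Well beyond that level, truncation removes the restoring drift, and $x$ moves like a reflected random walk in dimension $g$. The three regimes reflect the recurrence properties of that walk.

### 3.3 Monte Carlo error

Shrinking the threshold postpones the collapse, but long excursions of $x$ remain. Let $\Sigma_t=t(\bar J_t-\pi)$.

**Theorem 3.3.** *Consider the gamma case.*

*(i) There is $c>0$, depending only on the data and hyperparameters, such that for every $\varepsilon\in[0,1/e]$, every initial state and all $t,y\ge1$,*
$$\mathbb P\Big(\max_{s\le t}|\Sigma_s|<y\Big)\le2\exp\big(-c\,t/y^{1+a_0/2}\big).$$
*Consequently, $\limsup_t t^{a_0/(a_0+2)}|\bar J_t-\pi|>0$ almost surely.*

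*(ii) If $\varepsilon=0$ and $a_0\le2$, then $t^b|\bar h_t-\Pi h|\to0$ almost surely, for every initial state, every bounded measurable $h$ and every $b<a_0/(a_0+2)$.*

For $a_0<2$, part (i) shows that $t^{-1/2}\max_{s\le t}|\Sigma_s|\to\infty$ in probability. No choice of $\varepsilon=\varepsilon(t)\in[0,1/e]$ can then give a functional central limit theorem at the usual scale.

## 4 A stable modification

In the gamma case, we change the sweep in two places.

1. Drop (S3), and begin each sweep by drawing $U$ from (2). To do so, draw $M$ from the density proportional to
$$M^{a_0+K-1}e^{-M}\prod_\ell\frac{\Gamma(aM)}{\Gamma(aM+n_\ell)}.$$
Then let each $U_\ell$ be a ratio of independent unit-rate gamma variables with shapes $n_\ell$ and $aM$.
2. Use the threshold $\varepsilon/(1+U_\ell)$ for the free jumps of group $\ell$.

Drawing $U$ given the partition is the approach of Barrios et al. (2013), and the representation in the first step is a form of the augmentation of Escobar and West (1995). What we add is the guarantee below. The state no longer includes $U$.

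**Theorem 4.1.** *In the gamma case, the modified chain is geometrically ergodic, uniformly in $\varepsilon\in(0,1/e]$. It draws $O(L)$ free atoms per sweep on average. From a fixed initial state, for all measurable $|h|\le1$,*
$$\{\mathbb E(\bar h_t-\Pi h)^2\}^{1/2}\le C\big(t^{-1/2}+L\sqrt\varepsilon\big),$$
*where $C$ does not depend on $t$, $\varepsilon$ or $h$.*

## 5 Discussion

For the original sampler, the threshold and the run length must be chosen together. Theorem 3.2 gives their exact relation in the gamma case, and Theorem 4.1 shows that the restriction is due to the algorithm and can be removed without changing the model.

Our constants depend on the data. They may be very large when the data strongly reject one component per group. The results therefore do not show that the numerical findings of CBCG are wrong. They also concern the algorithm as described, not its software implementation. We leave open the dependence on the sample sizes, the window $t\asymp t_*$, and the sharp run length for generalized gamma processes.

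---

# Supplementary material

## A Proofs

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the data and hyperparameters. For a function $W$ of the state, $W'$ is its value after one sweep and $\Delta W=W'-W$. One-step estimates hold from every state.

Let $Z=(\beta_f+Q/2)/\sigma_f^2$. It has the $\mathrm{Gamma}(\alpha_f+N/2,1)$ law and is independent of the other draws in (S1)–(S3). The exponential factor in (S4) is at most one. It is at least $e^{-Z}$ at the observation's own table. It is at least $e^{-CZ}$ at every table, because $(Y-X^*_h)^2\le C+2Q$. This gives the following fact.

**(F)** If $Z\le z$ and the free mass of a group is at most its occupied mass, then all its observations choose its heaviest table with conditional probability at least $c(z)>0$.

### A.1 Proof of Theorem 3.1

Here constants may also depend on $\varepsilon$. Fix a group $\ell$, and write $U=U_\ell$ and $n=n_\ell$. Call a sweep *quiet* if it draws no free atom in this group.

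The mean of each occupied mother jump decreases with $V$, and so does the mean free mother mass. By (1), the total mother mass therefore has bounded mean. Jensen's inequality gives
$$\mathbb P(\text{quiet})\ge\exp(-Ce^{-\varepsilon U})=:1-b(U)\ge c.\tag{3}$$
Given the state, this event is independent of $Z$ and of the table jumps.

If $K_\ell=1$, a quiet sweep keeps $K_\ell=1$ and moves $U$ with transition density
$$\mathsf q(u,v)=\frac{v^{n-1}\kappa(u+v,2n)}{\Gamma(n)\kappa(u,n)}>0.$$
This kernel is reversible for $\mathsf m(du)=u^{n-1}\kappa(u,n)\,du/\Gamma(n)$, whose total mass is $\int\rho=\infty$.

Fix $y>0$. Put $\beta=1$ on $(0,y]$ and $\beta=b$ on $(y,\infty)$. For a $\mathsf q$-chain $(u_i)$, define
$$e_k=\int\mathsf m(du)\,\beta(u)\,\mathbb E_u\prod_{i=1}^k\{1-\beta(u_i)\},\qquad w(u)=\mathbb E_u\prod_{i\ge0}\{1-\beta(u_i)\}.$$
Reverse each path and sum the resulting telescoping series, as in Kac's return-time formula. This gives $\sum_{k\ge0}e_k=\int(1-w)\,d\mathsf m$. If $w=0$ almost everywhere, the sum is infinite. Otherwise $e_k\ge\int\beta\,(\mathsf qw)\,d\mathsf m>0$ for all $k$. In both cases,
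$$\sum_ke_k=\infty.\tag{4}$$

For $u\le y$ we have $\kappa(u+v,2n)\ge e^{-\varepsilon(y+v)}\int_0^\varepsilon s^{2n}\rho(s)\,ds$. Also, $\kappa(\cdot,n)$ is bounded and $\beta(v)\le C_ye^{-\varepsilon v}$. Hence
$$\mathsf q(u,v)\,dv\ge c_y\beta(v)\,\mathsf m(dv)\qquad(u\le y).\tag{5}$$

Start from any state with $U\le y$. The table jumps dominate stochastically those drawn with $U=y$. By (3) and (F), the first sweep ends with $K_\ell=1$ and $U\le y$ with probability at least $c_y$. Apply (3) and (5) to the second sweep, and (3) to the later ones. We obtain
$$\mathbb P\{U(3)>y,\dots,U(k+2)>y\}\ge c_ye_k.$$

Let $t_0$ be the first time at which $U\le y$, and let $t_{i+1}$ be the first such time that is at least $t_i+3$. If some $t_i$ is infinite, there are finitely many visits; in that case declare all later gaps infinite. By (4), the conditional means of the gaps truncated at $m$ tend to infinity with $m$, uniformly in $i$. The strong law for bounded martingale differences gives $t_i/i\to\infty$.

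Thus, from every initial state, visits to $\{U\le y\}$ have frequency zero almost surely. An invariant probability would give this set mass zero for every $y$, which is impossible.

By (3) and the same strong law, the upper frequency of non-quiet sweeps is at most $b(y)$ for every $y$, so it is zero. Only such sweeps can leave $\{K_\ell=1\}$. The number of entries into this set up to time $t$ is therefore $o(t)$. From any state outside it, (3) and (F) give an entry with probability at least $c$. One more application of the strong law shows that the time spent outside is $o(t)$. Summing over $\ell$ completes the proof. ∎

### A.2 Technical lemmas for the gamma case

Let $\varepsilon\in[0,1/e]$, with $L=\infty$ if $\varepsilon=0$. From now on, constants do not depend on $\varepsilon$. Put $u=(1+|x|)^{-1}$.

Construct the truncated sweep by deleting atoms from the exact one, and multiply all jumps of group $\ell$ by $e^{x_\ell}=1+U_\ell$. Let $A_\ell$ be the rescaled occupied mass. Let $D_\ell^0$ and $D_\ell$ be the rescaled free masses before and after deletion. Let $\alpha$ be $a$ times the mother mass before deletion. Then
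$$\alpha\overset d=\frac{a\,\mathrm{Gamma}(a_0+K,1)}{1+a|x|},\qquad D_\ell^0\mid\alpha\sim\mathrm{Gamma}(\alpha,1),\qquad A_\ell\sim\mathrm{Gamma}(n_\ell,1).$$
The rescaled table jumps are independent gamma variables with shapes at least one. They are independent of the mother atoms and free atoms.

We have $\Gamma(\alpha+\frac12)/\Gamma(\alpha)\le\Gamma(\frac12)\alpha$. The deleted small child jumps have mean total at most $\varepsilon e^{x_\ell}\mathbb E\alpha$. The children of deleted mother atoms have mean total at most $aa_0\varepsilon$. Therefore
$$\mathbb E\sqrt{D_\ell^0}\le C\,\mathbb E\alpha\le Cu,\qquad\mathbb E(D_\ell^0-D_\ell)\le C\varepsilon e^{x_\ell}.\tag{6}$$

Consider a family of free atoms of one group, with rescaled mass $D$, selected using only the mother atoms and free atoms. An observation whose table has rescaled jump $S$ chooses this family with probability at most $\min(1,e^ZD/S)\le(e^ZD/S)^{1/2}$. By independence,
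$$\mathbb P(\text{some observation chooses the family})\le C\,\mathbb E\sqrt D.\tag{7}$$

Write $\mathcal C_y=\{Q\le y,\ |x|\le y\}$.

**Lemma A.1.** *There are $\varrho<1$ and a probability measure $\nu$ such that:*

*(a) $\mathbb E\Delta J\le-cJ+Cu$;*

*(b) $\mathbb EQ'\le\varrho Q+C$;*

*(c) for each $y$ there is $c_y>0$ with $P_\varepsilon(\xi,\cdot)\ge c_y\nu$ for all $\xi\in\mathcal C_y$;*

*(d) $\|P_\varepsilon(\xi,\cdot)-P_0(\xi,\cdot)\|_{TV}\le C(\varepsilon e^{|x|})^{1/2}$.*

*Proof.* (a) The event that $D_\ell^0\le1\le A_\ell\le2$ for all $\ell$ has probability at least $c$. So (F) gives $\mathbb P(J'=0)\ge c$. If $J=0$, then $J'=1$ requires an observation to choose a free atom. By (6) and (7), this has probability at most $Cu$.

(b) In (S5), the location of a table of size $m$ has variance at most $\sigma_f^2/m$. Its mean lies between the table's sample mean and the center $\mu$ of its cluster. Hence
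$$\mathbb EQ'\le N\,\mathbb E\sigma_f^2+C+C\,\mathbb E\max\mu^2,$$
where the maximum is over the clusters occupied after (S4). The first term is at most $C+NQ/(N+2\alpha_f-2)$, and $\alpha_f>1$. It remains to bound the last term.

For a cluster of $\zeta$ tables in (S2), the density of $\mu$ is proportional to
$$\mathcal N(\mu\mid\mu_0,\sigma_0^2)\Big\{\beta_0+\tfrac12\sum_h(X_h^*-\mu)^2\Big\}^{-\alpha_0-\zeta/2}.$$
The logarithm of the second factor is Lipschitz in $\mu$, with constant $(\alpha_0+N/2)\sqrt{N/(2\beta_0)}$. Thus $\mathbb E\mu^2\le C$ uniformly in $X^*$.

For new clusters, apply (7) and the first inequality in (6) to the children of free mother atoms with $|\mu|>y$. One of them is chosen with probability at most $CG_0(|\mu|>y)$. Integrating this tail bound proves (b).

(c) In the gamma case, the update of $T$ uses Chinese restaurant weights with parameter $a_0$ and does not depend on $U$. On $\{Q\le y\}$ the locations are bounded. By continuity, positivity and (F), the following events occur jointly with probability at least $c_y$:

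- $\sigma_f^2\in[1,2]$, and the scan puts each table in its own cluster;
- every occupied cluster has $\tau\in[0,1]\times[1,2]$;
- $D_\ell^0\le1\le A_\ell\le2$ for all $\ell$;
- in each group, all observations choose the heaviest table.

On this event, the new locations have density at least $c_y$ on $[0,1]^g$. If also $|x|\le y$, then $U'$ has conditional density at least $c_y$ on $[1,2]^g$. Take $\nu$ uniform on these cubes, with one table per group and $g$ distinct clusters.

(d) The truncated assignment law is the exact one conditioned to avoid deleted atoms. Gamma laws with shape $n$ and rates in ratio $1+z$ are within total variation distance $\min(1,nz)\le n\sqrt z$. Couple (S3) and (S4) accordingly, and use (6) and (7). ∎

The next lemma reduces the chain to one dimension. Let $\Psi$ be the digamma function, $v_\ell=2\Psi'(n_\ell)$, and $r^2=\sum_\ell x_\ell^2/v_\ell$.

**Lemma A.2.** *There are functions $R_+,R_-\ge1$ of the state, not depending on $\varepsilon$, with $|R_\pm-r|\le C$. Their increments have uniformly bounded moments of each order, and*
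$$\mathbb E(\Delta R_\pm)^2=1+O(1/R_\pm),\qquad\mathbb E\Delta(R_\pm^2)\le C,$$
$$\mathbb E\Delta(R_+^2)\ge d_+(R_+)-C/R_+,\qquad\mathbb E\Delta(R_-^2)\le d_-(R_-)+C/R_-.$$
*Here, for suitable constants $C_1,c_1>0$,*
$$d_+(y)=g-(a_0+g)\min\Big\{1,\frac{C_1L}y\Big\},\qquad d_-(y)=g-(a_0+g)\min\Big\{1,\Big(2-\frac y{c_1L}\Big)_+\Big\}.$$

*Proof.* Step (S3) gives $x_\ell'=\log(1+e^{z_\ell})$, where
$$z_\ell=x_\ell+\omega_\ell-\delta_\ell,\qquad\omega_\ell=\log(G_\ell/A_\ell),\qquad\delta_\ell=\log(1+D_\ell/A_\ell),$$
and the $G_\ell\sim\mathrm{Gamma}(n_\ell,1)$ are new independent variables. The $\omega_\ell$ are independent and symmetric, with variances $v_\ell$. From (6) and $\log(1+s)\le\min(\sqrt s,4s^{1/4})$, for all $\ell,\ell'$,
$$\mathbb E\big(\delta_\ell+\delta_\ell^2+|\omega_{\ell'}|\delta_\ell\big)\le Cu.\tag{8}$$
Both $\mathbb Ee^{|\omega_\ell|/2}$ and $\mathbb Ee^{\delta_\ell/2}$ are bounded, so $\mathbb Ee^{|z_\ell-x_\ell|/4}\le C$. Since $|\Delta x_\ell|\le|z_\ell-x_\ell|+\log2$, all moments of $\Delta x_\ell$ are bounded.

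For all real $z$ we have $|\log^2(1+e^z)-z^2|\le Ce^{-z/4}$. Consequently
$$\mathbb E\Delta(r^2)=g-\Phi+O(B+u),\qquad\Phi=\sum_\ell\frac{2x_\ell\,\mathbb E\delta_\ell}{v_\ell},\qquad B=\sum_\ell e^{-x_\ell/4}.\tag{9}$$

*Bounds on $\Phi$.* Let $\delta_\ell^0=\log(1+D_\ell^0/A_\ell)\ge\delta_\ell$. Then
$$\mathbb E(\delta^0_\ell\mid\alpha)=\Psi(n_\ell+\alpha)-\Psi(n_\ell)=\tfrac12v_\ell\alpha+O(\alpha^2).$$
With $\delta^0$ in place of $\delta$, the sum $\Phi$ would thus equal $a_0+K+O(u)$.

If $|x|\le L/2$, then (6) gives
$$\mathbb E(\delta_\ell^0-\delta_\ell)\le C\,\mathbb E\sqrt{D^0_\ell-D_\ell}\le C\varepsilon^{1/4}\le Cu^2.$$
If $x_\ell\ge2L$, every retained free jump exceeds $e^{x_\ell/2}$ after rescaling. Subadditivity of the square root then gives
$$\mathbb E\delta_\ell\le C\,\mathbb E\alpha\int_{e^{x_\ell/2}}^\infty s^{-1/2}e^{-s}\,ds\le Cue^{-x_\ell/2}.$$
Together with (8) for $x_\ell<2L$, this shows that $x_\ell\mathbb E\delta_\ell\le CLu$ always. In summary,
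$$0\le\Phi\le\min\{a_0+K+Cu,\ CLu\},\qquad\Phi\ge a_0+g-Cu\ \text{ if }|x|\le L/2.\tag{10}$$

*Correctors.* We now remove the boundary term $B$ and the dependence on $K$. The function $\chi(z)=\log(1+e^{z/4})$ is increasing and Lipschitz, with $\chi''(z)\ge ce^{-|z|/4}$. Since $x_\ell'\ge z_\ell$ and $\mathbb E\omega_\ell=0$,
$$\mathbb E\Delta\chi(x_\ell)\ge\mathbb E\chi(x_\ell+\omega_\ell)-\chi(x_\ell)-\mathbb E\delta_\ell\ge ce^{-x_\ell/4}-Cu.$$
Define
$$R_+^2=r^2+b\sum_\ell\chi(x_\ell)+b(1-J)+1,\qquad R_-^2=r^2-b\sum_\ell\chi(x_\ell)+b_1.$$
Choose $b$ large, and then $b_1$ so that $R_-\ge1$. The $\chi$ terms absorb $O(B)$ in (9), with the required sign. By Lemma A.1(a), the term $b(1-J)$ absorbs $K-g\le NJ$, at a cost of $O(u)$.

We have $|R_\pm^2-r^2|\le C(1+r)$, so $|R_\pm-r|\le C$ and $R_\pm\asymp1/u$. The moment bounds follow from those for $\Delta x_\ell$. The drift bounds follow from (9) and (10).

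*Second moment.* Since $0\le x_\ell'-z_\ell\le8e^{-z_\ell/8}$, the variable $x_\ell(x_\ell'-z_\ell)$ is bounded in mean square. So for $R=R_\pm$, the increment $\Delta(R^2)$ equals $2\sum_\ell x_\ell(\omega_\ell-\delta_\ell)/v_\ell$ plus a term bounded in mean square. By (8), $\mathbb E\{\Delta(R^2)\}^2=4R^2+O(R)$. The identity $\Delta(R^2)=2R\,\Delta R+(\Delta R)^2$ now gives $\mathbb E(\Delta R)^2=1+O(1/R)$. ∎

**Lemma A.3.** *Let $\theta$ be locally Lipschitz on $[1,\infty)$, with $|\theta(y)|+y|\theta'(y)|\le B_0$ almost everywhere. Define*
$$F(y)=\int_1^y\exp\Big\{\int_1^z\frac{\theta(s)}s\,ds\Big\}dz.$$
*For $R=R_\pm$, with an error depending on $\theta$ only through $B_0$,*
$$\mathbb E\Delta F(R)=\frac{F'(R)}{2R}\Big\{\mathbb E\Delta(R^2)-1+\theta(R)+O(1/R)\Big\}.$$

*Proof.* We have $F''(y)=\theta(y)F'(y)/y$ and $|F'''(y)|\le CF'(y)/y^2$. For $y,z\ge1$,
$$\frac{F'(z)}{z^2}\le(1+|z-y|)^{B_0+2}\,\frac{F'(y)}{y^2}.$$
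The remainder in the second-order Taylor expansion thus has mean $O(F'(R)/R^2)$. Now substitute $2R\,\mathbb E\Delta R=\mathbb E\Delta(R^2)-\mathbb E(\Delta R)^2$ and use Lemma A.2. ∎

**Lemma A.4.** *Let $\varepsilon=0$ and $2<q<a_0+2$. After an initial segment, the chain splits into i.i.d. cycles whose lengths have a finite moment of order $q/2$. The mean length of the initial segment is bounded over initial states in each $\mathcal C_y$. For bounded measurable $h$,*
$$\lim_{m\to\infty}\sup_{\xi\in\mathcal C_y}\mathbb E_\xi|\bar h_m-\Pi h|=0.\tag{11}$$

*Proof.* Here $d_-=-a_0$. Lemma A.3 with $\theta=q-1$ gives $\mathbb E\Delta(R_-^q)\le C-cR_-^{q-2}$. By Lemma A.1(b), the function $\mathcal V=R_-^q+Q\ge1$ satisfies
$$P_0\mathcal V\le\mathcal V-c\mathcal V^{1-2/q}+C\mathbf 1_{\mathcal C},$$
where $\mathcal C=\mathcal C_{y_1}$ and $y_1$ is large. By Proposition 2.2 of Douc et al. (2004), such a drift inequality bounds the moment of order $q/2$ of the return time to $\mathcal C$ by $C\mathcal V(\xi)$. The function $\mathcal V$ is bounded on each $\mathcal C_y$.

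By Lemma A.1(c), after each visit to $\mathcal C$ we may draw the next state from $\nu$ with a fixed probability in $(0,1/2]$. These draws cut the path into i.i.d. cycles. Each cycle contains a geometric number of excursions from $\mathcal C$, whose conditional moments of order $q/2$ are bounded. Minkowski's inequality gives the claims about the cycles and the initial segment.

The unique invariant law $\Pi$ is the normalized mean occupation measure of a cycle. Cycle sums of $h-\Pi h$ therefore have mean zero, and the strong law gives (11). ∎

### A.3 Proof of Theorem 3.2

Put $p=a_0+2$ and $\eta=\min(a_0,1)/2$. In bounds on whole runs, constants may now also depend on the initial state.

*Part (ii).* Apply Lemma A.3 to $R_+$, with $\theta(y)=1-d_+(y)+y^{-\eta}$. The bound $B_0$ is uniform in $L$. Direct integration gives, uniformly in $y,L\ge1$,
$$F'(y)\asymp y^{1-g}\min(y,L)^{a_0+g}.\tag{12}$$
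There is a constant $y_0$ such that
$$\mathbb E\Delta F(R_+)\ge\tfrac14F'(R_+)R_+^{-1-\eta}\qquad\text{when }R_+\ge y_0.$$
The right side is nonnegative, and it is at least $c$ if $R_+\le L$.

Put $\tilde F(y)=F(y\vee y_0)$. It satisfies the same bound when $R_+\ge y_0$. When $R_+<y_0$ its drift is also at least $c$. Indeed, $x_\ell'\ge\log\{G_\ell/(A_\ell+D_\ell^0)\}$, so $R_+'\ge y_0+1$ with probability at least $c$. Hence
$$\mathbb E\Delta\tilde F(R_+)\ge c\,\mathbf 1\{R_+\le L\}.\tag{13}$$

Let $\varphi(z)$ equal $1+z$, $1+\log(1+z)$ or $1$, for $g=1$, $g=2$ or $g\ge3$ respectively. By (12), $\tilde F(y)\le CL^p\varphi(y/L)$. Lemma A.2 gives $\mathbb ER_+(t)^2\le Ct$. Summing (13) and using Jensen's inequality,
$$\sum_{s<t}\mathbb P\{R_+(s)\le L\}\le CL^p\varphi(\sqrt t/L).$$
Now sum Lemma A.1(a), and use $u\le C/L$ on $\{R_+>L\}$. This yields
$$\mathbb E\bar J_t\le C\Big\{\frac1L+\frac{L^p}t\,\varphi\Big(\frac{\sqrt t}L\Big)\Big\}.$$
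In each of the three cases, the right side tends to zero when $L\to\infty$ and $t/t_*\to\infty$.

*Part (i).* We first show that the chain spends most of its time in the sets $\mathcal C_y$. Fix $\lambda\ge1$ and put $H=L(L^{a_0}/\lambda)^{1/g}$. Take $L$ large enough that $H\ge2L$. Apply Lemma A.3 to $R_-$, with
$$\theta(y)=1-d_-(y)-y^{-\eta}-\min\{1,(y/H)^g\}.$$
The resulting $F$ satisfies (12) for $y\le H$, with constants independent of $\lambda$. At $R_-=y\le H$, its drift is at most
$$-\frac{F'(y)}{2y}\big\{y^{-\eta}+(y/H)^g-C/y\big\}.$$
For $y\le L$, this is at most $C-cy^{a_0-\eta}\le C-cy^\eta$. For $L\le y\le H$ and large $L$, it is at most $-cL^{a_0+g}/H^g=-c\lambda$.

Let $t_H$ be the first time at which $R_->H$. Optional stopping gives
$$F(H)\,\mathbb P(t_H\le t)+c\,\mathbb E\sum_{s<t\wedge t_H}\min\{R_-(s)^\eta,\lambda\}\le Ct.$$
For large $L$, in each of the three cases,
$$F(H)\ge cL^{a_0+g}\int_L^Hy^{1-g}\,dy\ge c_\lambda t_*.$$
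Therefore
$$\frac1t\sum_{s<t}\mathbb P\{R_-(s)^\eta>\lambda\}\le C_\lambda\frac t{t_*}+\frac C\lambda.$$
Lemma A.1(b) also gives $\sup_s\mathbb EQ(s)\le C$. Since $t/t_*\to0$,
$$\lim_{y\to\infty}\limsup_{\varepsilon\to0}\frac1t\sum_{s<t}\mathbb P(\Xi_s\notin\mathcal C_y)=0.\tag{14}$$

Now let $|h|\le1$, and compare $\bar h_t$ with the average of its moving averages of length $m$. The Markov property gives
$$\mathbb E|\bar h_t-\Pi h|\le\frac{2m}t+\sup_{\xi\in\mathcal C_y}\mathbb E^\varepsilon_\xi|\bar h_m-\Pi h|+\frac2t\sum_{s<t}\mathbb P(\Xi_s\notin\mathcal C_y).$$
By Lemma A.1(d), the first $m$ sweeps under $P_\varepsilon$ and $P_0$ can be coupled with failure probability at most
$$\sum_{s<m}\mathbb E_\xi^0\min\big\{1,C(\varepsilon e^{|x(s)|})^{1/2}\big\}.$$
This tends to zero uniformly on $\mathcal C_y$, because $\mathbb E^0_\xi|x(s)|\le y+Cs$. Let $\varepsilon\to0$, then $m\to\infty$ using (11), and finally $y\to\infty$ using (14). ∎

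### A.4 Proof of Theorem 3.3

*Part (i).* All constants here are uniform in $\varepsilon$ and the initial state. Since $d_+\ge-a_0$, the argument for (13) applies with $\theta(y)=1+a_0+y^{-\eta}$. It gives a function $0\le\tilde F(y)\le Cy^p$ such that $\tilde F(R_+)$ has drift at least $c$ at every state.

Let $t_H$ now be the first time at which $R_+\ge H$. From a start below $H$, optional stopping and the moment bounds give
$$c\,\mathbb E(t_H\wedge t)\le C\,\mathbb ER_+(t_H\wedge t)^p\le CH^p+\frac CH\,\mathbb E(t_H\wedge t).$$
The last term bounds the contribution of increments larger than $H$. Thus $\mathbb Et_H\le CH^p$ for large $H$.

Next start from $R_+\ge H$. Let $t^-$ be the first time at which $R_+<H/2$, and put $w=\lfloor c_2H^2\rfloor$. Before $t^-$, the increments of $R_+$ have conditional mean at least $-C/H$ and bounded second moment. For a small constant $c_2$, Doob's maximal inequality gives $\mathbb P(t^-<w)\le1/4$. By Lemma A.1(a),
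$$\mathbb E\sum_{s<w\wedge t^-}J(\Xi_s)\le C(1+w/H).$$
For large $H$, it follows that $\sum_{s<w}J(\Xi_s)\le\pi w/2$ with probability at least $1/2$. On that event $\Sigma$ falls by at least $\pi w/2$ over the window. So $|\Sigma|\ge\pi w/4$ at one of its ends.

Combining the two estimates, each block of $\lceil CH^p\rceil$ sweeps contains such a window with conditional probability at least $1/4$. Take $H=C_2\sqrt y$, with $C_2$ large enough that $\pi w/4\ge y$. Iterating over blocks proves the stated probability bound.

If $\Sigma_t=o(t^{2/p})$, then also $\max_{s\le t}|\Sigma_s|=o(t^{2/p})$. By Fatou's lemma, this event has probability at most $2\exp(-c\delta^{-p/2})$ for every $\delta>0$, so it is null. Since $1-2/p=a_0/(a_0+2)$, part (i) follows.

*Part (ii).* Take $2<q<p\le4$. By Lemma A.4, the cycle sums of $h-\Pi h$ are i.i.d. and centered, with a finite moment of order $q/2\in(1,2)$. By the Marcinkiewicz–Zygmund strong law, the sum of the first $m$ of them is $o(m^{2/q})$ almost surely. By the Borel–Cantelli lemma, so is the length of the $m$-th cycle. Hence $\bar h_t-\Pi h=o(t^{2/q-1})$. Let $q\uparrow p$. ∎

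### A.5 Proof of Theorem 4.1

Write $\hat P_\varepsilon$ for the modified kernel. The first step samples (2), because $(1+a|x|)^{-a_0-K}$ is proportional to $\int M^{a_0+K-1}e^{-M(1+a|x|)}\,dM$. Hence $\hat P_0$ preserves $\Pi$.

The rescaled threshold for child jumps is now $\varepsilon$. The mean number of free atoms, mother or child, is at most $C\int_\varepsilon^\infty s^{-1}e^{-s}\,ds\le CL$. The second bound in (6) becomes $C\varepsilon$, so (7) gives
$$\sup_\xi\|\hat P_\varepsilon(\xi,\cdot)-\hat P_0(\xi,\cdot)\|_{TV}\le C\sqrt\varepsilon.$$

The proof of Lemma A.1(b) applies unchanged. The proof of Lemma A.1(c) used the bound on $|x|$ only for the density of $U'$. It therefore gives a minorization of $\hat P_\varepsilon$ on every set $\{Q\le y\}$, uniformly in $\varepsilon$.

We apply Harris' theorem in the form of Hairer and Mattingly (2011). A drift $\hat P_\varepsilon Q\le\varrho Q+C$ and a minorization on a sufficiently large sublevel set yield an invariant law $\Pi_\varepsilon$ with $\Pi_\varepsilon Q\le C$ and
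$$\|\hat P_\varepsilon^m(\xi,\cdot)-\Pi_\varepsilon\|_{TV}\le C\{1+Q(\xi)\}\varrho_1^m,\qquad\varrho_1<1.\tag{15}$$
The constants depend only on those in the two conditions. The result includes $\varepsilon=0$, so $\Pi Q<\infty$. Hence
$$\|\Pi_\varepsilon-\Pi\|_{TV}\le\|\Pi_\varepsilon-\Pi\hat P_\varepsilon^m\|_{TV}+\|\Pi\hat P_\varepsilon^m-\Pi\hat P_0^m\|_{TV}\le C\varrho_1^m+Cm\sqrt\varepsilon.$$
Taking $m=\lceil CL\rceil$ bounds this by $CL\sqrt\varepsilon$.

Finally, (15) and $\sup_s\mathbb EQ(s)\le C$ give
$$\big|\mathbb E\big[\{h(\Xi_s)-\Pi_\varepsilon h\}\{h(\Xi_{s+m})-\Pi_\varepsilon h\}\big]\big|\le C\varrho_1^m.$$
Summing over $s$ and $m$ yields $\mathbb E(\bar h_t-\Pi_\varepsilon h)^2\le C/t$. The triangle inequality completes the proof. ∎
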